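\documentclass[12pt,english]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{geometry}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\begin{document}

\title{A short derivation of Condorcet-consistent social decision rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A social decision rule (SDR) is Condorcet-consistent if its winners are exactly the alternatives that lose no majority comparison, provided that some exist. For at least two voters with weak orders over at least three alternatives, Yonta Mekuko, Moyouwou, N\'{u}\~{n}ez and Andjiga characterized these rules by top consistency, top symmetry, top monotonicity and top rationality. We give a short and self-contained proof of their theorem. It builds two auxiliary profiles and applies top monotonicity to a single pair of profiles. It needs neither a preliminary independence property nor May's theorem. The same argument yields their characterization by Maskin monotonicity on the Condorcet domain.
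\end{abstract}

\noindent Social decision rule - Condorcet-consistency - Top monotonicity - Majority rule

\section{Introduction}

Scoring rules and Condorcet-consistent rules are the two classical ways of choosing among three or more alternatives. The first family was axiomatized by \cite{Smith73} and \cite{Young1975}. Much of the work on the second compares or characterizes particular members; see for instance \cite{Fishburn1977} and \cite{Henriet1985}. Another line of research extends the theorem of \cite{May1952}, which singles out majority rule between two alternatives by anonymity, neutrality and positive responsiveness.\footnote{\cite{Horan2019} add Nash's independence condition to May's axioms and obtain the rule selecting the strict Condorcet winner, on the problems where there is one. \cite{Lahiri2024} characterizes this rule on profiles of linear orders with a strict Condorcet winner. He assumes an independence condition, together with majority choice whenever two alternatives occupy the first two ranks of every ranking. Neither result is used here.}

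\cite{YMNA2021}, henceforth YMNA, characterize the entire class of Condorcet-consistent social decision rules (SDRs). Three of their axioms constrain the outcome only at $2$-profiles, in which all voters place the same two alternatives above the rest. At these profiles, \emph{top symmetry} (TS) makes the names of voters and alternatives irrelevant, \emph{top rationality} (TR) asks that one of the two leading alternatives win, and \emph{top monotonicity} (TM) is a form of positive responsiveness. The fourth axiom, \emph{top consistency} (TC), recovers the outcome at a profile from the outcomes obtained by moving pairs of alternatives to the top. Their main theorem says that, with $n\geq 2$ voters having weak orders over $m\geq 3$ alternatives, an SDR is Condorcet-consistent if and only if it satisfies these four axioms. Our aim is to prove this statement, unchanged, as simply as we can.

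The proof of YMNA, the only one we know of, obtains sufficiency in four stages. It shows that the winners at a $2$-profile belong to the leading pair (their Proposition 3), and then that they do not depend on how the other alternatives are ranked (their Proposition 4). A chain of modified profiles next shows that all Condorcet winners are selected (their Proposition 5), and a second chain shows that nothing else is. One could replace the two chains by May's theorem. The first two stages would remain, however, and so would the proof of May's theorem, which usually treats ties and strict majorities by separate arguments.\footnote{See Theorem 2.3 of \cite{HollidayPacuit2023} for a concise version.}

We replace the four stages by one comparison. Independence serves, in the original proof, to realign the lower parts of the rankings before voters are permuted. This can be dispensed with, because TM only looks at comparisons that involve the alternative being raised. A $2$-profile can therefore be compared directly with its mirror image, however the lower parts have been shuffled. If one voter first sends the leading pair to the bottom, the same comparison selects the majority winner, discards all alternatives outside the pair, and discards the majority loser if there is one. Once the rule is known at $2$-profiles, TC and Condorcet-consistency are the same sentence.

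Two ingredients are borrowed. The comparison with a mirror image is the idea of \cite{May1952}. Sending the leading pair to the bottom in order to trigger TM is a device of YMNA, who do it for all voters in their Propositions 3 and 4. Our contribution is to combine the two so that the intermediate results are no longer needed.

Section 2 fixes notations and states the axioms. Section 3 contains the whole proof of the characterization. The last two sections are complements: Section 4 recalls why no axiom is redundant, and Section 5 treats the Condorcet domain.

\section{Notations and definitions}

The framework and the axioms are those of YMNA. There is a set $N=\{1,\dots ,n\}$ of $n\geq 2$ voters and a finite set $A$ of $m\geq 3$ alternatives. A profile $R=(R_{1},\dots ,R_{n})$ gives each voter a weak order on $A$, and $W^{N}$ is the set of profiles. We write $\succcurlyeq _{R_{i}}$, $\succ _{R_{i}}$ and $\sim _{R_{i}}$ for weak preference, strict preference and indifference. An SDR $C$ assigns to each profile $R$ a nonempty set $C(R)\subseteq A$. A pair $\{x,y\}$ always consists of two distinct alternatives. We use the following notations.

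\begin{itemize}
\item $n(x,y,R)$ counts the voters $i$ with $x\succ _{R_{i}}y$, and $d(x,y,R)=n(x,y,R)-n(y,x,R)$ is the margin of $x$ over $y$.

\item The \emph{top-shift} $R^{\{x,y\}}$ results from $R$ when every voter puts $x$ and $y$ strictly above all other alternatives, keeping her ranking within $\{x,y\}$ and within $A\setminus \{x,y\}$. A profile $P$ with $P=P^{\{x,y\}}$ is a \emph{$2$-profile} with \emph{top pair} $\{x,y\}$.

\item For a permutation $\pi $ of $N$, $R_{\pi }=(R_{\pi (1)},\dots ,R_{\pi (n)})$. For a permutation $\sigma $ of $A$, $\sigma (R)$ is the profile in which each alternative $w$ is renamed $\sigma (w)$.

\item $R\trianglerighteq ^{x}Q$ means that $x$ loses no ground from $R$ to $Q$: for all $i\in N$ and $w\in A$, $x\succ _{R_{i}}w$ implies $x\succ _{Q_{i}}w$, and $x\sim _{R_{i}}w$ implies $x\succcurlyeq _{Q_{i}}w$.

\item $R\vartriangleright ^{x,z}Q$ means that $R\trianglerighteq ^{x}Q$ and that some voter $i$ has $z\succcurlyeq _{R_{i}}x$ and $x\succ _{Q_{i}}z$.
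\end{itemize}

\begin{definition}
The set of Condorcet winners and the nice set of a profile $R$ are
\begin{align*}
CW(R)& =\{x\in A:d(x,y,R)\geq 0\text{ for all }y\neq x\}, \\
\mathcal{N}_{C}(R)& =\{x\in A:x\in C(R^{\{x,y\}})\text{ for all }y\neq x\}.
\end{align*}
The SDR $C$ is Condorcet-consistent if $C(R)=CW(R)$ whenever $CW(R)\neq \emptyset $.
\end{definition}

\begin{definition}
An SDR $C$ satisfies

\begin{enumerate}
\item top consistency (TC) if $C(R)=\mathcal{N}_{C}(R)$ whenever $\mathcal{N}_{C}(R)\neq \emptyset $;

\item top anonymity (TA) if $C(P_{\pi })=C(P)$, and top neutrality (TN) if $C(\sigma (P))=\sigma (C(P))$, for all $2$-profiles $P$ and all permutations $\pi $ of $N$ and $\sigma $ of $A$; top symmetry (TS) if it satisfies both;

\item top monotonicity (TM) if, for all profiles $R$ and $Q$, all pairs $\{x,y\}$ and all $z\neq x$,
\begin{equation*}
x\in C(R^{\{x,y\}})\text{ and }R\vartriangleright ^{x,z}Q\quad \Longrightarrow \quad x\in C(Q^{\{x,y\}})\text{ and }z\notin C(Q^{\{x,y\}});
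\end{equation*}

\item top rationality (TR) if $C(R^{\{x,y\}})\cap \{x,y\}\neq \emptyset $ for all profiles $R$ and all pairs $\{x,y\}$.
\end{enumerate}
\end{definition}

\section{Consequences of the axioms and characterization}

\subsection{Top consistency}

In $R^{\{x,y\}}$, both $x$ and $y$ beat every other alternative unanimously, and the margin between them is the same as in $R$. Hence
\begin{equation}
\emptyset \neq CW(R^{\{x,y\}})\subseteq \{x,y\},\qquad x\in CW(R^{\{x,y\}})\iff d(x,y,R)\geq 0.  \label{eq:duel}
\end{equation}

\begin{proposition}
\label{prop:nice}If $C(P)=CW(P)$ for every $2$-profile $P$, then $\mathcal{N}_{C}(R)=CW(R)$ for every profile $R$. Such a rule therefore satisfies TC if and only if it is Condorcet-consistent.
\end{proposition}

\begin{proof}
By (\ref{eq:duel}), the conditions defining $\mathcal{N}_{C}(R)$ and $CW(R)$ are the same.
\end{proof}

\subsection{Top symmetry, top monotonicity and top rationality}

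\begin{proposition}
\label{prop:key}If $C$ satisfies TS, TM and TR, then $C(P)=CW(P)$ for every $2$-profile $P$.
\end{proposition}

\begin{proof}
Let $\{x,y\}$ be the top pair of $P$, and put $a=n(x,y,P)$ and $b=n(y,x,P)$. Choose the names so that $a\geq b$ and, if $a=b$, so that $y\in C(P)$, as TR allows. By TA, we may assume that the first $a$ voters strictly prefer $x$ to $y$ and the last $b$ voters strictly prefer $y$ to $x$.

Let $Q$ be the mirror image of $P$: exchange $x$ and $y$ in every ranking and reverse the order of the voters. In $Q$, exactly the first $b$ voters strictly prefer $x$ to $y$, and exactly the last $a$ voters strictly prefer $y$ to $x$. As $a\geq b$, no voter is more favorable to $x$ against $y$ in $Q$ than in $P$.

Put $S=Q$ if $y\in C(P)$, and $S=P$ otherwise. Then $x\in C(S)$, by TS in the first case and by TR in the second. Let $R$ be obtained from $S$ by moving $x$ and $y$ to the bottom of voter $1$'s ranking, all else unchanged. Then $R^{\{x,y\}}=S$, so $x\in C(R^{\{x,y\}})$. Moreover $R\trianglerighteq ^{x}P$, since $x$ loses no ground to $y$ and, in $P$, every voter ranks $x$ strictly above every alternative outside $\{x,y\}$.

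We apply TM to $R$ and $P=P^{\{x,y\}}$. Voter $1$ shows that $R\vartriangleright ^{x,z}P$ for every $z\notin \{x,y\}$, and there is such a $z$ because $m\geq 3$. Therefore
\begin{equation*}
x\in C(P)\subseteq \{x,y\}.
\end{equation*}
If $a=b$, this gives $C(P)=\{x,y\}=CW(P)$. If $a>b$ and $y\in C(P)$, then $S=Q$, so voter $a$ has $y\succcurlyeq _{R_{a}}x$ and $x\succ _{P_{a}}y$. Thus $R\vartriangleright ^{x,y}P$ as well, and TM gives $y\notin C(P)$, a contradiction. So $C(P)=\{x\}=CW(P)$ when $a>b$.
\end{proof}

\subsection{The characterization on the unrestricted domain}

\begin{theorem}[\citealp{YMNA2021}]
\label{thm:main}Let $n\geq 2$ and $m\geq 3$. An SDR $C$ on $W^{N}$ is Condorcet-consistent if and only if it satisfies TC, TS, TM and TR.
\end{theorem}

\begin{proof}
\textbf{Sufficiency:} by Proposition \ref{prop:key}, $C$ agrees with $CW$ on $2$-profiles. As $C$ satisfies TC, it is Condorcet-consistent by Proposition \ref{prop:nice}.

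\medskip \textbf{Necessity:} let $C$ be Condorcet-consistent. By (\ref{eq:duel}), it agrees with $CW$ on $2$-profiles and satisfies TR. It satisfies TC by Proposition \ref{prop:nice}. It satisfies TS because permutations preserve $2$-profiles and $CW$ is anonymous and neutral.

For TM, let $x\in C(R^{\{x,y\}})$ and $R\vartriangleright ^{x,z}Q$. No voter's contribution to the margin of $x$ over $y$ decreases from $R$ to $Q$, and one of them increases if $z=y$. Hence $d(x,y,Q)\geq d(x,y,R)\geq 0$, with $d(x,y,Q)>0$ if $z=y$. By (\ref{eq:duel}), $C(Q^{\{x,y\}})$ contains $x$, contains nothing outside $\{x,y\}$, and omits $y$ if $z=y$. In every case it omits $z$.
\end{proof}

\section{Independence of the axioms}

YMNA also show that their axioms are independent, and we include a verification for completeness. Each rule below fails to be Condorcet-consistent and satisfies all of TC, TA, TN, TM and TR except the one named. The examples are theirs, apart from the one for TM.

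\paragraph{Without TC:}
Select $CW(R)$ at $2$-profiles and $A$ elsewhere. The other axioms only evaluate the rule at $2$-profiles, so they hold by the necessity argument above. If all voters rank $x$ first and tie the remaining alternatives, the rule selects $A$ although $CW(R)=\{x\}$.

\paragraph{Without TA:}
Compare any two alternatives according to the first voter who is not indifferent between them, and select the best alternatives for the resulting weak order. At $R^{\{x,y\}}$, the rule selects the better of $x$ and $y$ in that order, or both if they are tied. This gives TR, TM and $\mathcal{N}_{C}=C$, and TN is clear. At a $2$-profile where voter $1$ strictly prefers $x$ and all others strictly prefer $y$, the Condorcet winner $y$ is not selected.

\paragraph{Without TN:}
Fix $w\in A$ and let $R^{-}$ be the restriction of $R$ to $A\setminus \{w\}$. Select $CW(R^{-})$ if it is nonempty, and $A\setminus \{w\}$ otherwise. At a $2$-profile, this is majority rule on the top pair, unless that pair is $\{w,y\}$, in which case $y$ alone wins. This gives TA, TR, TM and $\mathcal{N}_{C}(R)=CW(R^{-})$, hence TC. But $w$ is never selected.

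\paragraph{Without TM:}
Always select $A$. Then TS and TR are immediate and $\mathcal{N}_{C}=C$. By (\ref{eq:duel}), the rule differs from $CW$ at every $2$-profile.

\paragraph{Without TR:}
Select the complement of the top pair at $2$-profiles and $A$ elsewhere. Then TS is immediate, while TC and TM hold vacuously. This rule also differs from $CW$ at every $2$-profile.

\section{Maskin monotonicity on the Condorcet domain}

Let $W_{\ast }^{N}$ be the set of profiles $R$ with $CW(R)\neq \emptyset $. It contains all $2$-profiles. In this section, rules are defined on $W_{\ast }^{N}$ only, and every profile in every axiom ranges over $W_{\ast }^{N}$.

\begin{definition}
An SDR $C$ satisfies weak top consistency (WTC) if $\mathcal{N}_{C}(R)\subseteq C(R)$ for all $R$. It satisfies Maskin monotonicity (MM) if $x\in C(R)$ and $R\trianglerighteq ^{x}Q$ imply $x\in C(Q)$; see \cite{Maskin1999}.
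\end{definition}

\begin{remark}
\label{rem:domain}Propositions \ref{prop:nice} and \ref{prop:key} hold on $W_{\ast }^{N}$ with the same proofs. The only point to check is that the profile $R$ in the proof of Proposition \ref{prop:key} has a Condorcet winner. Only one voter lowers the top pair, so $x$ and $y$ still have margin $n-2\geq 0$ over every other alternative. One of them also has a nonnegative margin over the other, and is thus a Condorcet winner.
\end{remark}

\begin{theorem}[\citealp{YMNA2021}]
Let $n\geq 2$ and $m\geq 3$. An SDR $C$ on $W_{\ast }^{N}$ is Condorcet-consistent if and only if it satisfies WTC, TS, TM, TR and MM.
\end{theorem}

\begin{proof}
\textbf{Sufficiency:} by Remark \ref{rem:domain}, $\mathcal{N}_{C}=CW$. Since $R\trianglerighteq ^{x}R^{\{x,y\}}$ for every pair $\{x,y\}$, MM gives $C(R)\subseteq \mathcal{N}_{C}(R)$. The opposite inclusion is WTC.

\medskip \textbf{Necessity:} here $C=CW$. The proof of Theorem \ref{thm:main} gives TS, TM, TR and TC, hence WTC. If $R\trianglerighteq ^{x}Q$, no margin of $x$ decreases from $R$ to $Q$, which gives MM.
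\end{proof}

\end{document}
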